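# A Nearly Tight Size Bound for Static Reformulations of the Cardinality Disaggregated Generalized Assignment Problem with Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Murthy and Ransbotham (2017) strengthen the linear relaxation of the Generalized Assignment Problem by copying each agent's constraints once for every number of jobs it may receive. With $m$ agents and $n$ jobs, the size grows from $O(mn)$ to $O(mn^2)$. These orders are unchanged when each agent also has up to $n$ cuts. We show that, with such cuts, the growth is unavoidable in the worst case, up to a polylogarithmic factor.

For large $n$ and $2\le m\le n/2$, we construct instances with at most $n$ rounding cuts per agent that have the following property. Take any cost-independent linear formulation with at most $mn^2/(\log n)^{\gamma}$ inequalities, where $\gamma$ is an absolute constant. For some cost vector it closes less than a fraction $1/n$ of the integrality gap, while the disaggregated formulation closes all of it. The case without cuts remains open.

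Formulations that adapt to the costs can be much smaller. If dynamic disaggregation splits every agent of fractional cardinality in each round, it reaches the full bound within $m$ rounds, at size $O(m^2n)$. An example needs $m-1$ rounds.

**Keywords:** Integer Programming, Generalized Assignment, Extended Formulations, Lower Bounds.

## 1. Introduction

In the Generalized Assignment Problem (GAP), $n$ jobs are to be distributed among $m$ agents. Giving job $j$ to agent $i$ costs $c_{ij}$ and uses $a_{ij}$ units of the capacity $b_i$. The standard formulation is

$$\textbf{(Ps)}\qquad \min\Big\{cx:\ \sum_j a_{ij}x_{ij}\le b_i\ \ \forall i,\quad \sum_i x_{ij}=1\ \ \forall j,\quad x\in\{0,1\}^{mn}\Big\}.$$

Its relaxation is commonly tightened by cuts on single agents. Among the simplest are the Chvátal–Gomory *rounding cuts*

$$\sum_j\lfloor a_{ij}/q\rfloor\, x_{ij}\le\lfloor b_i/q\rfloor,\qquad q\in\mathbb Z_{>0}.\tag{1}$$

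Murthy and Ransbotham (2017) propose a further tightening, called (**Pd**). It gives each agent one copy of its variables, its knapsack constraint and its cuts for every cardinality $k$. They identify the resulting factor $n$ in size as a drawback, and suggest creating the copies dynamically. We ask how much of this factor can be saved without weakening the bound.

The answer depends on whether the formulation may depend on the costs. Our main result, Theorem 6, concerns *static* formulations, which may use arbitrary auxiliary variables but are fixed before the costs are known. On some instances with at most $n$ rounding cuts per agent, every static formulation as strong as (**Pd**) has $mn^2/(\log n)^{O(1)}$ inequalities. This remains true if it need only recover a fraction $1/n$ of the improvement that (**Pd**) gives. The instances have coefficients of $O(n\log n)$ bits, and the proof uses the cuts.

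In contrast, Theorem 2 shows that a natural version of the dynamic scheme needs at most $m$ rounds. For fixed $m$, its programs have linear size, whereas static formulations can need nearly quadratic size.

Section 2 reviews related work. Section 3 defines the formulations and analyzes the dynamic scheme. Section 4 develops two tools, and Section 5 uses them to prove the lower bound. Section 6 lists open questions.

## 2. Literature Review

Cattrysse et al. (1998) and Avella et al. (2010) solve GAP with cuts on single agents. For each agent, (**Pd**) is the formulation of Balas (1998) for a union of polytopes, applied to the slices of integer cardinality. Conforti et al. (2020) show that a polynomial-size formulation for the hull of two polytopes can require linearly many auxiliary variables. Our question concerns many parallel slices of one polytope, and the product of their number and their size.

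Hildebrand et al. (2015) show that one integer variable can create exponentially many facets. They note that the union of slices gives a small formulation when the variable has small range. Corollary 7 shows that this construction is nearly optimal, even when the integer variable is a cardinality. Cevallos et al. (2018) approximate such hulls within relative distance $\delta$ using $O(1/\delta)$ slices. Their error is relative to the range of the objective, whereas ours is relative to the integrality gap.

Knapsack polytopes can have exponential extension complexity (Pokutta and Van Vyve 2013; Pelleriti and Pokutta 2026). Those results do not bound the size needed to match (**Pd**), which is itself a polynomial-size relaxation. We know of no earlier superlinear bound for that question.

Our proof borrows several techniques. It starts from the factorization of Yannakakis (1991). Proposition 4 is a version of the junta approximation of Chan et al. (2016), Göös et al. (2016) and Kothari et al. (2022), and uses the partition procedure of Göös et al. (2020). Pelleriti and Pokutta (2026, Section 1.5) describe the device of choosing one random solution after the factorization is fixed. The weights in (7) are those of Grigoriev (2001). The count of rounds in Theorem 2 follows an argument of Clarkson (1995). The new ingredients are the system of Section 4 and the counting argument that multiplies the numbers of agents, cardinalities and blocks of jobs.

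## 3. Disaggregated Formulation with Cuts

Let $P_i\subseteq[0,1]^n$ be defined by the knapsack constraint of agent $i$ and at most $n$ valid cuts on that agent. Write $x_i=(x_{ij})_j$, and write $|X|$ for the sum of the coordinates of a vector $X$. All instances are assumed feasible.

The relaxation $LP(s)$ requires $x_i\in P_i$ and $\sum_i x_{ij}=1$. The relaxation $LP(d)$ replaces $x_i\in P_i$ by

$$x_i=\sum_{k=0}^n z_{ik},\qquad z_{ik}\in y_{ik}P_i,\qquad |z_{ik}|=k\,y_{ik},\qquad \sum_{k=0}^n y_{ik}=1,\qquad y_{ik}\ge0 .$$

This is the relaxation of (**Pd**) with each cut copied to every cardinality. Cardinalities that do not fit in the knapsack are forced to have $y_{ik}=0$. There are $O(mn^2)$ inequalities, and they say that $x_i$ lies in

$$P_i^{*}=Conv\{X\in P_i:\ |X|\in\mathbb Z\}.$$

Let $\upsilon_s(c)\le\upsilon_d(c)\le\upsilon^*(c)$ be the optimal values of $LP(s)$, $LP(d)$ and (**Ps**).

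### 3.1 Static Formulations

**Definition 1.** A *static formulation* $F$ is a system of linear equations and inequalities in $x$ and any auxiliary variables, such that every feasible assignment extends to a solution. It may depend on everything except $c$. Its *size* is its number of inequalities, and $\upsilon_F(c)$ is the infimum of $cx$ over its solutions.

**Proposition 1** (Yannakakis 1991). Let $F$ have size $R$, and let $\upsilon_F(c)\ge\epsilon$ for all $c$ in some family. Then there are nonnegative functions $A_\iota,B_\iota$ such that

$$cx-\epsilon=\sum_{\iota=0}^{R}A_\iota(c)B_\iota(x)\tag{2}$$

for all $c$ in the family and all feasible assignments $x$.

**Proof:** Fix an extension of each $x$. Let $B_\iota(x)$ be its slack in inequality $\iota$, and let $B_0=1$. Linear programming duality supplies the multipliers $A_\iota(c)$. □

### 3.2 Dynamic Disaggregation

Keep for each agent a partition of $\{0,\dots,n\}$ into intervals, initially a single interval. The current linear program is like $LP(d)$, but has one copy per interval $I$, with

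$$(\min I)\,y_{iI}\le|z_{iI}|\le(\max I)\,y_{iI}.$$

A *round* finds an optimal solution $x$. Then, for every agent with fractional $|x_i|$, it refines the partition so that $\lfloor|x_i|\rfloor$ and $\lfloor|x_i|\rfloor+1$ become singletons. This is the four-way split of Murthy and Ransbotham (2017, Section 6), applied to all fractional agents, with earlier splits retained.

**Theorem 2.** After at most $m$ rounds, the current program has value $\upsilon_d(c)$. At that point it has $O(m^2n)$ variables and constraints.

**Proof:** Dualizing the equations $\sum_i x_{ij}=1$ in $LP(d)$ gives a vector $\pi$ with

$$\upsilon_d(c)=\sum_j\pi_j+\sum_i\varphi_i,\qquad \varphi_i=\min\{(c_i-\pi)X:\ X\in P_i^*\}.$$

Let $X^i$ minimize $(c_i-\pi)X$ over $P_i$, and put $k_i=\lfloor|X^i|\rfloor$. Suppose that $X\in P_i$ and $|X|\notin(k_i,k_i+1)$. The segment from $X$ to $X^i$ contains a point of integer cardinality, and that point costs no more than $X$. Hence $(c_i-\pi)X\ge\varphi_i$.

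Call agent $i$ *settled* if none of its intervals contains both $k_i$ and $k_i+1$. For a settled agent, $x_i$ is a convex combination of points as above, so $(c_i-\pi)x_i\ge\varphi_i$.

The current program is a relaxation of $LP(d)$. If its value is below $\upsilon_d(c)$, some agent has $(c_i-\pi)x_i<\varphi_i$. That agent is unsettled and has $k_i<|x_i|<k_i+1$, so the round settles it. This can happen at most $m$ times. Each round adds at most three intervals per agent, and each interval contributes $O(n)$ variables and constraints. □

**Example 1.** The following instance has no cuts and needs $m-1$ rounds. There are jobs $J_1,\dots,J_m$, and two filler jobs for each agent $i<m$. Agent $i<m$ has capacity 7. It may take $J_i$ at size 6, $J_{i+1}$ at size 2, and its own fillers at size 1. Agent $m$ has capacity $n$, and may take $J_m$ and any filler at size 1. All other assignments have size 1 and are penalized.

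The objective first avoids penalized assignments. It then maximizes $x_{1,J_2},x_{2,J_3},\dots$ in this order, and finally maximizes the amount of fillers kept by their own agents. Only finitely many programs can occur, so rapidly decreasing weights realize these priorities.

We claim that at the start of round $q\le m-1$, an agent $i<m$ has 1 and 2 in different intervals exactly when $i<q$. Assume this for $q$. The optimal solution is then as follows.

- Each agent $i<q$ takes all of $J_i$ and none of $J_{i+1}$. Indeed, its one remaining unit of capacity can bring its cardinality up to 2 only through fillers.
- Agent $q$ takes $J_q$ and half of $J_{q+1}$, so it is split between 1 and 2.
- Each agent $i$ with $q<i<m$ has cardinality in $[3,3.5]$, so its cardinalities 1 and 2 stay together.

This proves the claim. The optimum of $LP(d)$ has $x_{i,J_{i+1}}=0$ for all $i<m$. Its value is therefore not reached until $m-1$ rounds are complete. □

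## 4. The Comparison System

We construct a system of small equations whose solutions certify that a sum of registers is below a target. When the sum equals the target, there is no solution. There is, however, an almost nonnegative signed substitute for one. Each small part of it extends to a true solution once a suitable register is lowered.

### 4.1 Construction of the Comparison System

Let $\ell$ be a sufficiently large integer. Logarithms are to base 2, and $[\cdot]$ is the indicator of a condition. Put

$$t=2\lceil\ell/\log\ell\rceil,\quad r=2t+1,\quad w=16t,\quad \sigma=4w,\quad L=r(2^\ell-1),\quad Q=2^{22\ell},\quad H=24\ell .$$

Then $2^{2\ell}\le\ell^t\le2^{3\ell}$, $r<\sigma<\ell$ and $L<2^{2\ell}$.

The system has a *target* $\kappa\in\{0,\dots,L\}$ and *registers* $u=(u_1,\dots,u_r)$, each with $\ell$ binary digits. For $0\le h<H$, let $\kappa_h$ be binary digit $h$ of $Q\kappa$. Let $U_h$ be the sum of the digits in position $h$ of $Qu_1,\dots,Qu_r$.

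For $0\le h\le H$, take a *carry group* of $w$ bits, and write its sum as $w/2+C_h$. Groups $0$ and $H$ consist of constants, with $C_0=C_H=0$. For $0\le h<H$, take an *excess group* of $w$ bits, with sum $E_h$. The equation of *level* $h$, for $0\le h<H$, is

$$w+\kappa_h+C_h=w+2C_{h+1}+U_h+E_h+[h=0].\tag{3}$$

We view each side as a sum of $\sigma$ *slots*, each holding a bit or a constant 0 or 1.

- The left slots hold $\kappa_h$, carry group $h$, and $w/2$ ones.
- The right slots hold carry group $h+1$ twice, the $r$ register digits, and excess group $h$. At level 0, an *extra* slot holds 1.

The remaining slots hold 0. A slot is *active* if its value is 1.

Fix a level, and number the slots on each side from 1 to $\sigma$. Give left slot $\alpha$ new *link bits* $f_{\alpha,1},\dots,f_{\alpha,\sigma-1}$. Let $f_{\alpha,0}$ be the value of the slot, and let $f_{\alpha,\sigma}=0$. Define $f'_{\beta,0},\dots,f'_{\beta,\sigma}$ in the same way for right slot $\beta$. The *residual*

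$$\rho_{h\alpha\beta}=(f_{\alpha,\beta-1}-f_{\alpha,\beta})-(f'_{\beta,\alpha-1}-f'_{\beta,\alpha})$$

involves at most four bits. The residuals of a level sum to the left side of (3) minus its right side. When the levels are added with weights $2^h$, the carries cancel. This gives the identity of affine functions

$$\sum_{h,\alpha,\beta}2^h\rho_{h\alpha\beta}+\sum_h2^hE_h=Q(\kappa-|u|)-1.\tag{4}$$

The nonconstant carry, excess and link bits are the *hidden bits*. Collect them in $\zeta\in\{0,1\}^p$. Since $p=O(\ell t^2)$, we have $2p+1\le\ell^3$. Define

$$\Phi(\kappa,u,\zeta)=\sum_{h,\alpha,\beta}2^h\,\mathrm{abs}(\rho_{h\alpha\beta}),\qquad\text{so that}\qquad \Phi+L\le2^{25\ell}.\tag{5}$$

Two observations will let us construct solutions.

*Pointers.* Give left slot $\alpha$ a pointer $\pi\in\{0,\dots,\sigma\}$, and set its link bits to $f_{\alpha,\beta}=[\pi>\beta]$. Do the same on the right. If the pointer is nonzero exactly when the slot is active, then $f_{\alpha,\beta-1}-f_{\alpha,\beta}=[\pi=\beta]$. Thus a perfect matching of the active slots, with partners pointing to each other and all other pointers zero, makes every residual of the level vanish.

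*Carries.* Let $\Delta_h\in[-6t,6t]$ satisfy $\sum_h2^h\Delta_h=0$. Put

$$C_h=\sum_{h'<h}2^{h'-h}\Delta_{h'}=-\sum_{h'\ge h}2^{h'-h}\Delta_{h'}.\tag{6}$$

Then $C_0=C_H=0$, $2C_{h+1}=C_h+\Delta_h$, and $2t\le w/2+C_h\le w-2t$. The $C_h$ are integers if the $\Delta_h$ are. For $\Delta_h=\kappa_h-U_h-E_h-[h=0]$, they satisfy (3).

### 4.2 Signed Solutions of the Comparison System

A *conjunction* is the indicator that specified bits take specified values. Call it *short* if it involves at most $t$ hidden bits. There are at most $(2p+1)^t\le2^{9\ell}$ short conjunctions. Put $\eta=2^{-21\ell}$.

**Proposition 3.** Let $\kappa=|u|$. There is a vector $\zeta^u$ with $\Phi(\kappa,u,\zeta^u)=1$. There is also a linear functional $\nu$ on the functions of $\zeta$ of degree at most $t$ such that:

a) $\nu(1)=1$ and $\nu(\Phi(\kappa,u,\cdot))=0$.

b) If $\phi$ depends on at most $t$ bits and has values in $[-1,1]$, then $-2\ell^t\le\nu(\phi)\le2\ell^t$.

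c) Every short conjunction $T$ has $\nu(T)\ge-2\eta\ell^t$.

d) If a short conjunction $T$ has $\nu(T)\ne0$, there is a register $e$ with the following property. For every $u'$ obtained by lowering $u_e$, some $\zeta$ satisfies $T(\zeta)=1$ and $\Phi(\kappa,u',\zeta)=0$.

**Proof:** For $\zeta^u$, set all excess bits to zero and use (6) with $\Delta_h=\kappa_h-U_h$. Match all active slots except the extra slot, whose pointer is set to zero. Exactly one residual is nonzero. It lies at level 0 and equals $-1$.

*Weights on the groups.* Prescribe the real sums $E_{21\ell}=-\eta$ and $E_h=0$ for all other $h$. The numbers $\Delta_h=\kappa_h-U_h-E_h-[h=0]$ have weighted sum zero, so (6) gives real carries satisfying (3). Let $\lambda_h\ge10t$ be the common value of the two sides of (3).

Write $(\theta)_q=\theta(\theta-1)\cdots(\theta-q+1)$. In a group with prescribed sum $\theta$, give a conjunction with $q$ ones and $q'$ zeros the weight

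$$\frac{(\theta)_q\,(w-\theta)_{q'}}{(w)_{q+q'}}.\tag{7}$$

Specifying one more bit multiplies this weight by $(\theta-q)/(w-q-q')$ for a one, and by $(w-\theta-q')/(w-q-q')$ for a zero. These factors sum to 1, so (7) defines a signed measure of total mass 1. They also show that, when $q+q'<w$, multiplying the conjunction by the sum of the group multiplies its integral by $\theta$.

Let $\mu$ be the product of these measures over the nonconstant groups. For a conjunction $T$ on fewer than $w$ of their bits,

$$\mu\big(T\cdot(\text{either side of (3)})\big)=\lambda_h\,\mu(T).\tag{8}$$

*Weights on patterns.* The *primary variables* are the nonconstant carry and excess bits and the pointers. Each has at most $\ell$ values, and each hidden bit is a function of one of them. A *pattern* $\omega$ gives values to at most $t$ primary variables. Its nonzero pointers define edges between slots.

If the distinct edges do not form a matching, give $\omega$ weight zero. Otherwise let $j_h$ be their number at level $h$. Let $T_\omega$ indicate that the assigned bits have their values, that all ends of edges are active, and that all slots assigned pointer zero are inactive. Then $T_\omega$ is zero or a conjunction on at most $2t$ carry and excess bits. Give $\omega$ the weight

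$$\mu(T_\omega)\Big/\prod_h(\lambda_h)_{j_h}.$$

These weights are consistent: summing over the values of an additional primary variable returns the weight of $\omega$. This is immediate for a bit, or when the edges of $\omega$ do not form a matching. For the pointer of a slot already on an edge, only its partner can contribute, and the weight is unchanged.

It remains to consider an unmatched slot at level $h$, whose value we call $Y$. Pointer zero contributes $\mu(T_\omega(1-Y))$ to the numerator. On the support of $T_\omega$, the values of the unmatched opposite slots sum to their side of (3) minus $j_h$. By (8), the nonzero pointers together contribute

$$\frac{(\lambda_h-j_h)\,\mu(T_\omega Y)}{\lambda_h-j_h}=\mu(T_\omega Y).$$

The total is $\mu(T_\omega)$, as required.

Define $\nu$ on multilinear monomials by summing against the patterns on their primary variables. By consistency, the same rule evaluates every function of at most $t$ hidden bits.

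*Parts a) to c).* The empty pattern has weight 1. A residual is determined by the values and pointers of two slots. In a pattern of nonzero weight on these variables, each slot has a nonzero pointer exactly when it is active. Moreover, if one points to the other, the other points back. The residual is therefore zero, which proves a).

In $\mu(T_\omega)$, each carry group contributes a factor in $[0,1]$, because its prescribed sum lies in $[2t,w-2t]$. An excess group with sum zero contributes 1 if no bit is set to one, and 0 otherwise. For the group with sum $-\eta$, we have

$$\frac{(w+\eta)_{q'}}{(w)_{q'}}\le2,\qquad \mathrm{abs}\big((-\eta)_q\big)\le\eta\,q!\le\eta\,(w-q')_q\quad(q\ge1).$$

Its factor thus lies in $[0,2]$ if $q=0$, and in $[-2\eta,2\eta]$ otherwise. Since $(\lambda_h)_{j_h}\ge1$, every pattern has weight in $[-2\eta,2]$. At most $\ell^t$ patterns enter any evaluation, which gives b) and c).

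*Part d).* Some pattern $\omega$ of nonzero weight forces $T=1$. Its pointers and edges touch at most $2t<r$ slots. Choose a register $e$ none of whose slots is touched, and lower it to obtain $u'$.

The conjunction $T_\omega$ sets some $q\le2t$ excess bits to one, all at level $21\ell$. The integer

$$Q(\kappa-|u'|)-1-q\,2^{21\ell}$$

lies in $[0,2^H)$. Let the $E_h$ be its binary digits, with $q$ added at level $21\ell$. The numbers $\Delta_h=\kappa_h-U_h-E_h-[h=0]$, computed for $u'$, are integers in $[-4t-3,1]$ with weighted sum zero. Hence (6) gives integer carries satisfying (3).

These group sums can be realized with $T_\omega=1$. Indeed, at most $2t$ bits are fixed, each carry sum lies in $[2t,w-2t]$, and each excess sum exceeds the number of fixed ones by 0 or 1. Every level now has equally many active slots on its two sides. Extend the edges of $\omega$ to perfect matchings. The resulting $\zeta$ agrees with $\omega$ and has $\Phi=0$. □

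### 4.3 Reading the Hidden Bits from a Table

Put $s=\ell^{400}$. A *table* $\tau$ has a bit $\tau_{v,j}$ for each $v\le p$ and $j\in\{\pm1,\dots,\pm s\}$. A *selector* $\xi\in\{\pm1,\dots,\pm s\}^p$ reads from it the vector $\tau(\xi)=(\tau_{v,\xi_v})_v$.

Call $\tau$ *balanced* if $\tau_{v,-j}=1-\tau_{v,j}$ throughout. Then $\tau(\xi)$ is uniform when $\xi$ is. For a function $A$ of the selector, let $A^\tau(\zeta)$ be its average over the selectors with $\tau(\xi)=\zeta$.

Fourier coefficients are taken with respect to $\chi_S(\zeta)=(-1)^{\sum_{v\in S}\zeta_v}$. We use Bonami's inequality (O'Donnell 2014, Theorem 9.21): a polynomial $\psi$ of degree at most $d$ in independent uniform signs satisfies $\|\psi\|_q\le(q-1)^{d/2}\|\psi\|_2$ for $q\ge2$. Put $\delta=2^{-45\ell}$.

**Proposition 4.** Given at most $2^{7\ell}$ functions $A$ of the selector with values in $[0,1]$, there is one balanced table $\tau$ with the following property. For each $A$, some nonnegative combination $J$ of short conjunctions satisfies $J\le A^\tau+\delta$, and every Fourier coefficient of $A^\tau-J$ lies in $[-2\delta,2\delta]$.

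**Proof:** We first cut each $A$ into pieces. While the remaining function has mean greater than $\delta$, draw $\xi$ with probability proportional to it. Choose an inclusion-maximal set $I$, possibly empty, for which some value $\xi^0$ has

$$\Pr(\xi_I=\xi^0)\ge(2s)^{-|I|/2}.$$

Remove as one piece the part supported on $\xi_I=\xi^0$.

The probability above is at most $(2s)^{-|I|}/\delta$, so $|I|\le t/2$. No pair $(I,\xi^0)$ occurs twice. There are therefore $2^{O(\ell)}$ pieces over all the functions. By maximality, under the distribution of a piece, each value of $\xi_S$ with $S\cap I=\emptyset$ has probability at most $(2s)^{-|S|/2}$.

A piece of mean $\theta$ contributes to $A^\tau(\zeta)$ the amount

$$\theta\,2^{|I|}\,[\zeta_I=\tau(\xi^0)]\Big(1+\sum_{S\ne\emptyset,\ S\cap I=\emptyset}\psi_S\,\chi_S(\zeta)\Big),\tag{9}$$

where $\psi_S$ is the expectation of $\chi_S(\tau(\xi))$ under that distribution.

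Choose the balanced table uniformly at random. Then $\psi_S$ is a polynomial of degree $|S|$ in the signs $(-1)^{\tau_{v,j}}$, $j>0$. The absolute values of its coefficients sum to at most 1, and each is at most $(2/s)^{|S|/2}$. Hence $\|\psi_S\|_2\le(2/s)^{|S|/4}$. With $q=\ell^2$, Bonami's inequality gives $\|\psi_S\|_q\le(2\ell^{-99})^{|S|}$. Thus

$$Z=\sum_{S\ne\emptyset,\ S\cap I=\emptyset}\ell^{50|S|}\,\mathrm{abs}(\psi_S)\qquad\text{satisfies}\qquad\|Z\|_q\le(1+2\ell^{-49})^p-1\le\tfrac12 .$$

By Markov's inequality, $\Pr(Z>1)\le2^{-\ell^2}$. Some table therefore has $Z\le1$ for every piece.

Fix this table. Delete from (9) the terms with $|S|>t/2$, and let $J$ be the sum of the truncated pieces. Each truncated bracket equals

$$\Big(1-\sum_S\mathrm{abs}(\psi_S)\Big)+\sum_S\big(\mathrm{abs}(\psi_S)+\psi_S\chi_S\big).$$

This is a sum of nonnegative functions of at most $t/2$ bits each, so $J$ has the required form.

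The deleted terms total at most $2^{t/2}\ell^{-25t}\le\delta$ in absolute value at every point. The part of $A$ that was never removed contributes a nonnegative function of mean at most $\delta$. Both claims follow. □

## 5. The Lower Bound for Static Formulations

### 5.1 Construction of the Instances

Take one set of registers and $2^\ell$ *blocks*, each with its own table. The *variables* are the register digits and all table entries. The variables of block $g$ are the register digits and the entries of table $g$. Create:

i) two jobs $v$ and $\bar v$ for each variable $v$;

ii) a job $(g,S,\omega)$ for each block $g$, each set $S$ of four of its variables, and each $\omega\in\{0,1\}^S$;

iii) $L$ *counter* jobs.

There are $2^\ell\ell^{O(1)}$ such jobs. Given $n$, take the largest $\ell$ for which they number at most $n/2$. Then

$$2^\ell\le n\le2^\ell\ell^{O(1)}\le2^{2\ell}.\tag{10}$$

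All remaining jobs are *blocking* jobs. For $X\in[0,1]^n$, let $\lambda$ be the sum of $X$ over the blocking jobs. Write $v(e,h)$ for digit $h$ of register $e$, and consider the equations

$$\begin{aligned}
X_v+X_{\bar v}+\lambda&=1&&\forall v,\\
\textstyle\sum_\omega X_{g,S,\omega}+\lambda&=1&&\forall g,S,\\
\textstyle\sum_{\omega:\,\omega_v=1}X_{g,S,\omega}+X_{\bar v}+\lambda&=1&&\forall g,S,\ v\in S,\\
\textstyle\sum_{j\text{ counter}}X_j+\sum_{e,h}2^hX_{\overline{v(e,h)}}+L\lambda&=L.
\end{aligned}\tag{11}$$

There are at most $n$ equations, and all coefficients lie in $\{0,\dots,L\}$. Order the equations arbitrarily.

For each agent $i<m$, let $a_{ij}$ be the integer whose digits in base $L+1$ are the coefficients of job $j$ in (11). Obtain $b_i$ in the same way from the right-hand sides. Then $1\le a_{ij}\le b_i$. Add the cuts (1) for the powers $q$ of $L+1$ with $1<q\le b_i$. Each cut discards some low-order digits. Consequently, the knapsack constraint and all cuts are tight at $x_i$ exactly when $x_i$ satisfies (11).

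Agent $m$ has $a_{mj}=1$, $b_m=n$ and no cuts.

A *test assignment* is specified by a *working agent* $i<m$, registers $u$, and a table for each block. Agent $i$ receives $v$ for each variable equal to 1 and $\bar v$ for each variable equal to 0. It also receives the jobs $(g,S,\omega)$ that agree with the variables, and the first $|u|$ counter jobs. Every other agent below $m$ receives one blocking job, which is possible since $m\le n/2$. Agent $m$ receives the rest.

In a test assignment, every agent below $m$ satisfies (11). The working agent has cardinality $k_0+|u|$, where $k_0\ge2$ is a constant and $k_0+L\le n$.

We now define a cost vector for each agent $i<m$, block $g$, target $\kappa$ and selector $\xi$. In (5), replace hidden bit $v$ by entry $(v,\xi_v)$ of table $g$. Each residual $\rho$ becomes a function on some set $S$ of four variables of block $g$. Replace its absolute value by $\sum_\omega\mathrm{abs}(\rho(\omega))X_{g,S,\omega}$. This turns $\Phi$ into a nonnegative linear function $\tilde\Phi(X)$.

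Let $\Sigma(x)$ be the total slack in the knapsack constraints and cuts of the agents below $m$. For a large number $\Pi$, put

$$c^{i,g,\kappa,\xi}x=\tilde\Phi(x_i)+\kappa+k_0-|x_i|+\Pi\,\Sigma(x).$$

The constant term is absorbed into the costs of one job, using $\sum_i x_{ij}=1$. On a test assignment whose table in block $g$ is $\tau$,

$$c^{i,g,\kappa,\xi}x=\begin{cases}\Phi(\kappa,u,\tau(\xi))+\kappa-|u|&\text{if agent $i$ is working,}\\ \kappa+k_0-1\le n&\text{otherwise.}\end{cases}\tag{12}$$

**Proposition 5.** For sufficiently large $\Pi$, all these cost vectors satisfy $\upsilon_s(c)\ge0$ and $\upsilon_d(c)=\upsilon^*(c)=1$.

**Proof:** Let $X$ satisfy (11), and put $D=\kappa+k_0-|X|$. Give each variable the fractional value $X_v/(1-\lambda)$, or any value in $[0,1]$ if $\lambda=1$. For the resulting fractional registers $u$, the equations give

$$D=(1-\lambda)(\kappa-|u|)+\lambda(\kappa+k_0-1).$$

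Each residual is affine, and $\mathrm{abs}(\rho)\ge-\rho$. Hence (11), (4) and $E_h\ge0$ give

$$\tilde\Phi(X)\ge(1-\lambda)\big(1-Q(\kappa-|u|)\big)\ge1-QD.$$

If $D\le0$, it follows that $\tilde\Phi(X)+D\ge1$. If $D>0$, then $\tilde\Phi(X)+D\ge D$. Thus $\tilde\Phi(X)+D$ is always nonnegative, and it is at least 1 when $|X|$ is an integer.

Points of $LP(s)$ with $\Sigma=0$ therefore cost at least 0. At a point of $LP(d)$ with $\Sigma=0$, each vector $z_{ik}/y_{ik}$ with $y_{ik}>0$ satisfies (11) and has integer cardinality. Such a point costs at least 1. Choose $\Pi$ so that every vertex of either relaxation with $\Sigma>0$ also costs at least 1.

Finally, take $|u|=\kappa$, and fill row $v$ of table $g$ with the constant $\zeta^u_v$ from Proposition 3. By (12), this test assignment costs exactly 1. □

### 5.2 Size of Static Formulations

**Theorem 6.** There is an absolute constant $\gamma$ such that the following holds for all sufficiently large $n$ and all $2\le m\le n/2$. Consider the instance above, which has at most $n$ rounding cuts per agent. For every static formulation $F$ of size at most $mn^2/(\log n)^\gamma$, some cost vector $c$ satisfies

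$$0\le\upsilon_s(c)<\frac1n,\qquad \upsilon_F(c)<\frac1n,\qquad \upsilon_d(c)=\upsilon^*(c)=1.$$

**Proof:** Add the $O(mn)$ constraints of $LP(s)$ to $F$. This can only raise $\upsilon_F$, and it ensures $\upsilon_s\le\upsilon_F$. By (10), for a suitable $\gamma$ the resulting size $R$ satisfies

$$R+1\le(m-1)4^\ell/\ell^4\le2^{4\ell}.$$

By Proposition 5, it suffices to find one of our cost vectors with $\upsilon_F(c)<1/n$. Suppose there is none. Then (2) holds with $\epsilon=1/n$. We will find an agent, register values and a block at which every term of (2) is either small or dominated at lower register values.

**I) Choice of the agent.** Say that term $\iota$ *belongs* to agent $i$ if $A_\iota(c)B_\iota(x)>n$ for some cost vector $c$ of agent $i$ and some test assignment $x$ in which $i$ is working.

No term belongs to two agents. Otherwise, witnesses $(c,x)$ and $(c',x')$ would give

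$$A_\iota(c)B_\iota(x')\cdot A_\iota(c')B_\iota(x)>n^2,$$

whereas each factor is at most $n$ by (2) and (12). Fix an agent $i$ to which at most $4^\ell/\ell^4$ terms belong. From now on, $i$ is the working agent.

Put $\bar A_\iota(g,\kappa)=\max_\xi A_\iota(c^{i,g,\kappa,\xi})$. Apply Proposition 4 to the functions

$$\xi\mapsto A_\iota(c^{i,g,\kappa,\xi})/\bar A_\iota(g,\kappa),$$

reading $0/0$ as 0. There are at most $2^{7\ell}$ of them. Let $\tau$ be the resulting table.

**II) Choice of the tables.** For each pair $(\iota,\kappa)$, call the $7\ell$ blocks with the largest values of $\bar A_\iota(g,\kappa)$ its *leading* blocks, breaking ties arbitrarily. There are at most $2^{6\ell}$ pairs. A uniformly random set $\Gamma$ of blocks therefore contains all leading blocks of some pair with probability at most $2^{-\ell}$. Fix a set $\Gamma$ of at least $2^{\ell-1}$ blocks that omits a leading block of every pair.

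Let $x(u)$ be the test assignment with registers $u$, table $\tau$ in each block of $\Gamma$, and the constant rows $\zeta^u$ in each other block. Write $B_\iota(u)=B_\iota(x(u))$.

For $g\notin\Gamma$ and $\kappa=|u|$, the cost (12) of $x(u)$ is 1 for every selector. Hence $\bar A_\iota(g,|u|)B_\iota(u)\le1$ for such $g$. Since some leading block lies outside $\Gamma$,

$$\bar A_\iota(g,|u|)\,B_\iota(u)\le1\qquad\text{whenever $g$ is not leading for $(\iota,|u|)$.}\tag{13}$$

**III) Choice of the registers and the block.** Put $M_\iota=\max_{g,\kappa}\bar A_\iota(g,\kappa)$. By (2), (5) and (12), $M_\iota B_\iota(u)\le2^{25\ell}$ for every $u$.

Call term $\iota$ a *record at $u$ in direction $e$* if $M_\iota B_\iota(u)>n$ and

$$B_\iota(u)>2B_\iota(u')\qquad\text{for every $u'$ obtained by lowering $u_e$.}$$

Only terms that belong to agent $i$ can be records. Fix all registers except $e$, and let $u_e$ run through its $2^\ell$ values. Then $B_\iota$ more than doubles from one record in direction $e$ to the next, so term $\iota$ has at most $25\ell$ such records.

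Averaging over $u$ and summing over the $r$ directions, we find a $u$ at which the number of record terms is at most

$$\frac{4^\ell}{\ell^4}\cdot r\cdot\frac{25\ell}{2^\ell}\le\frac{25\cdot2^\ell}{\ell^2}.$$

Put $\kappa=|u|$. For this target, the record terms have at most $175\cdot2^\ell/\ell<2^{\ell-1}$ leading blocks in total. Choose $g\in\Gamma$ that is leading for none of them, and write $W_\iota(u')=\bar A_\iota(g,\kappa)B_\iota(u')$.

By (13) and the definition of a record, each term falls under one of two cases.

- *Case 1:* $W_\iota(u)\le n$.
- *Case 2:* For every register $e$, some $u'$ obtained by lowering $u_e$ satisfies $W_\iota(u)\le2W_\iota(u')$.

**IV) The contradiction.** Let $A_\iota^\tau$ and $J_\iota$ be the functions that Proposition 4 associates with $(\iota,g,\kappa)$. Average (2) over the selectors with $\tau(\xi)=\zeta$. Since $g\in\Gamma$, we obtain for all $u'$ and $\zeta$

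$$\Phi(\kappa,u',\zeta)+\kappa-|u'|-\frac1n=\sum_\iota W_\iota(u')A_\iota^\tau(\zeta).\tag{14}$$

Take the functional $\nu$ of Proposition 3 for $u$, and extend it by $\nu(\chi_S)=0$ for $|S|>t$. Applying it to (14) with $u'=u$ gives

$$-\frac1n=\sum_\iota W_\iota(u)\,\nu(A_\iota^\tau-J_\iota)+\sum_\iota W_\iota(u)\,\nu(J_\iota).\tag{15}$$

At most $2^{9\ell}$ sets $S$ have $|S|\le t$. By Propositions 3b) and 4, the first sum is at least

$$-2^{4\ell}\cdot2^{25\ell}\cdot2^{9\ell}\cdot2\delta\cdot2\ell^t\ge-4\cdot2^{-4\ell}.$$

For the second sum, let $T$ be a short conjunction with $\nu(T)<0$. We claim that its coefficient in $W_\iota(u)J_\iota$ is at most $3n$. In Case 1 this follows from $J_\iota\le1+\delta$.

In Case 2, take the register $e$ given by Proposition 3d), and the vector $u'$ that Case 2 supplies for this register. Some $\zeta$ has $T(\zeta)=1$ and $\Phi(\kappa,u',\zeta)=0$. By (14), $W_\iota(u')A_\iota^\tau(\zeta)\le L\le n$. The coefficient is therefore at most

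$$W_\iota(u)J_\iota(\zeta)\le2W_\iota(u')A_\iota^\tau(\zeta)+2^{25\ell}\delta\le3n.$$

This proves the claim. By Proposition 3c) and (10), the second sum in (15) is at least

$$-2^{4\ell}\cdot2^{9\ell}\cdot3n\cdot2\eta\ell^t\ge-6\cdot2^{-3\ell}.$$

Thus (15) gives $1/n\le10\cdot2^{-3\ell}$, which contradicts $n\le2^{2\ell}$. □

**Corollary 7.** For all sufficiently large $n$, there is a polytope $P\subseteq[0,1]^n$ with $O(n)$ inequalities such that every linear extended formulation of

$$Conv\{X\in P:\ |X|\in\mathbb Z\}$$

has at least $n^2/(\log n)^\gamma$ inequalities. Balas's formulation has $O(n^2)$.

**Proof:** Take $m=2$ and $P=P_1$. Here $P_2^*$ is the whole cube. An extended formulation of $P_1^*$, together with the equations $x_{1j}+x_{2j}=1$, is a static formulation with $\upsilon_F=\upsilon_d$. Apply Theorem 6. □

## 6. Concluding Remarks and Future Research Possibilities

With up to $n$ cuts per agent and $2\le m\le n/2$, the worst-case size of the cardinality disaggregated formulation is optimal among static formulations, up to a polylogarithmic factor. Dynamic disaggregation obtains the same bound at size $O(m^2n)$. For few agents, it can therefore be much smaller than every static reformulation.

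The large knapsack coefficients serve only to derive (11) from rounding cuts. The proof is unchanged if each agent below $m$ is instead given the rows of (11) as "$\le$" constraints. These are set packing constraints together with one knapsack constraint whose coefficients are at most $n$.

Several questions remain. Theorem 6 does not cover (**Pd**) without cuts, or with only cover and $(1,k)$-configuration inequalities, and smaller static formulations may exist in those cases. Our exponent $\gamma$ is large, so the lower bound is purely asymptotic, and it would be of interest to remove the logarithmic loss. Finally, we do not know whether the dynamic scheme can need exactly $m$ rounds.
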